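# A short proof of the deceptivity bound for Hölder functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be the sampling on $l\ge 2$ bits, in standard binary coding, of a Hölder function on $[0,1]$. Let $f'$ be Goldberg's adjusted function for one-point crossover and bit-flip mutation. Lutton and Lévy Véhel bounded $|f-f'|$ by computing the Haar coefficients of $f'$. We obtain their bound from one identity and two elementary estimates on averages. The argument works for every exponent $h>0$, gives exactly their crossover term, and reduces their mutation term. For $0<h\le 1$, the new mutation term is optimal.

**Key-words:** Genetic Algorithms, Hölder functions, Deceptivity Analysis, Bitwise regularity.

## 1 Introduction

A Genetic Algorithm (GA) can be drawn away from the optimum of a function $f$, because crossover and mutation break up the patterns that selection favours. Goldberg [1] models this effect by an adjusted function $f'$, and detects deception by comparing the maximizers of $f$ and $f'$. A uniform bound on $|f-f'|$ therefore gives a sufficient condition for the absence of deception in this sense.

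Earlier work derives such bounds from two kinds of regularity:

- **Hölder regularity.** The main theorem of Lutton and Lévy Véhel [4, Theorem 2] (see also [5]) bounds $|f-f'|$ in terms of the Hölder exponent, the Hölder constant and the parameters of the GA. Its proof computes the changes of basis between Walsh and Haar functions, evaluates two families of character sums, and deduces every Haar coefficient of $f'$. These computations fill four appendices.
- **Bitwise regularity.** Leblanc and Lutton [3] extended the Haar analysis to arbitrary functions, replacing the Hölder condition by the largest effect of flipping each bit. The coefficients $C_q$ used below are theirs.

The papers [3] and [5] are described from memory, and no step below relies on them. We know of no earlier proof that avoids the Haar computation.

Here we write $f-f'$ as a sum with one term for each bit and one for each crossover point, and estimate each term directly. The ingredients are classical. Counting the crossover points that split a pattern is the idea behind Holland's schema theorem [2]. The action of bit flips and bit averages on Walsh functions is standard [6, Chapter 2], and Walsh functions appear as eigenfunctions of recombination operators in the work of Stadler and Wagner [7]. The contribution of this note is to see that these ingredients already give the full bound, constants included.

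Sections 2 and 3 fix the notation. Section 4 contains the proof, and appendix A sums the geometric series needed to match the formula printed in [4]. Section 5, which the proof does not use, examines how accurate the bound is.

## 2 Hölder functions and their sampling

**Definition 1** *A function $F:[0,1]\to\mathbf R$ is Hölder with exponent $h>0$ and constant $k>0$ if $|F(s)-F(t)|\le k|s-t|^h$ whenever $|s-t|<1$.*

Fix $l\ge 2$ and let $X=\{0,\dots,2^l-1\}$. The *sampling of $F$ on $l$ bits* is the function $f(x)=F(x/2^l)$ on $X$. We number bits from the left, so that

$$\frac{x}{2^l}=\sum_{q=0}^{l-1}x_q\,2^{-(q+1)},\qquad x_q\in\{0,1\}.$$

For any $f:X\to\mathbf R$, write $\|f\|=\max_x|f(x)|$. Let $T_qf(x)$ be the value of $f$ at the string obtained by flipping bit $q$ of $x$, and set

$$C_q=\|f-T_qf\|.$$

Flipping bit $q$ moves $x/2^l$ by $2^{-(q+1)}$. Hence, for the sampling of a Hölder function,

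$$C_q\le k\,r^{q+1},\qquad\text{where } r=2^{-h}. \tag{1}$$

## 3 Deceptivity analysis

The Walsh functions $\Psi_j(x)=(-1)^{\sum_q j_qx_q}$, $j\in X$, form a basis of the real functions on $X$. Let $\mathcal O(j)$ be the number of ones of $j$. Let $\delta(j)$ be the distance between its first and last ones, with $\delta(0)=0$. None of these objects depends on the end from which bits are numbered.

**Definition 2** *Let $p_c,p_m\in[0,1]$ be the crossover and mutation probabilities. The adjusted function of $f=\sum_jw_j\Psi_j$ is*

$$f'=\sum_{j\in X}w_j\Big(1-p_c\frac{\delta(j)}{l-1}-2p_m\mathcal O(j)\Big)\Psi_j. \tag{2}$$

Theorem 2 of [4] states that $\|f-f'\|\le kB$ for the sampling of a Hölder function, where

$$B=\frac{p_c}{l-1}\sum_{q=0}^{l-1}(q-1+2^{-q})\,r^{q+1}+p_m\sum_{q=0}^{l-1}(q+1)\,r^{q+1}. \tag{3}$$

It is printed there in the equivalent closed form given in appendix A.

## 4 Flips and cuts for the deceptivity analysis of Hölder functions

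In sections 4.1 and 4.2, $f$ is any real function on $X$.

### 4.1 The definition length counts cuts

Let $I$ be the identity operator, and let $A_q=(I+T_q)/2$ be the average over bit $q$. For $c=1,\dots,l-1$, cut the string just before bit $c$. The averages over all the bits to the left and to the right of this cut are

$$L_c=A_0\cdots A_{c-1},\qquad R_c=A_c\cdots A_{l-1}.$$

Since $T_q\Psi_j=(-1)^{j_q}\Psi_j$, we have

$$\sum_{q=0}^{l-1}(I-T_q)\Psi_j=2\,\mathcal O(j)\Psi_j,\qquad A_q\Psi_j=(1-j_q)\Psi_j.$$

By the second equality, $(I-L_c)(I-R_c)\Psi_j$ equals $\Psi_j$ if $j$ has a one on each side of the cut, and equals $0$ otherwise. Exactly $\delta(j)$ cuts are of the first kind. By linearity, (2) becomes

$$\boxed{\,f-f'=\frac{p_c}{l-1}\sum_{c=1}^{l-1}(I-L_c)(I-R_c)f+p_m\sum_{q=0}^{l-1}(I-T_q)f\,} \tag{4}$$

### 4.2 Each cut can be estimated directly

For any function $g$, the value $(I-L_c)g(x)$ is the mean of $2^c$ differences $g(x)-g(y)$, one of which has $y=x$. Thus

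$$\|(I-L_c)g\|\le 2(1-2^{-c})\,\|g\|. \tag{5}$$

Likewise, $(I-R_c)f(x)$ is the mean of $f(x)-f(y)$ over the strings $y$ that agree with $x$ to the left of the cut. Changing one bit at a time gives $|f(x)-f(y)|\le\sum_{q:\,y_q\ne x_q}C_q$. For each $q\ge c$, exactly half of these strings have $y_q\neq x_q$. Thus

$$\|(I-R_c)f\|\le\frac12\sum_{q=c}^{l-1}C_q. \tag{6}$$

Take $g=(I-R_c)f$ in (5), apply (6), and sum over the cuts:

$$\sum_{c=1}^{l-1}\|(I-L_c)(I-R_c)f\|\;\le\;\sum_{q=0}^{l-1}C_q\sum_{c=1}^{q}(1-2^{-c})\;=\;\sum_{q=0}^{l-1}(q-1+2^{-q})\,C_q.$$

Together with (4), this proves the following result.

**Theorem 1** *For $l\ge2$ and every $f:X\to\mathbf R$, the adjusted function (2) satisfies*

$$\|f-f'\|\le\frac{p_c}{l-1}\sum_{q=0}^{l-1}(q-1+2^{-q})\,C_q+p_m\sum_{q=0}^{l-1}C_q.$$

### 4.3 The Hölder case

All the weights in Theorem 1 are nonnegative, so we may substitute (1). The result is $k$ times the expression (3), with the factor $q+1$ of the mutation sum replaced by $1$. This proves the theorem of [4], in a stronger form.

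**Theorem 2** *Let $f$ be the sampling on $l\ge2$ bits of a Hölder function on $[0,1]$ with exponent $h>0$ and constant $k$, and let $f'$ be given by (2). Then, for every $x\in X$,*

$$|f(x)-f'(x)|\le kB_0\le kB,\qquad\text{where}\quad B_0=B-p_m\sum_{q=0}^{l-1}q\,2^{-h(q+1)}.$$

In particular, suppose that one sampled value of $f$ exceeds all the others by more than $2kB_0$. Then $f$ and $f'$ have the same unique maximizer, so $f$ is not deceptive.

## 5 Accuracy of the bound

Identity (4) also gives the size of the worst case when $0<h\le1$. Let $M$ be the supremum of $\|f-f'\|/k$ over the samplings on $l$ bits of all Hölder functions with exponent $h$ and constant $k$. Put $S_n=r+r^2+\dots+r^n$.

**Upper estimate.** Two strings that share their first $c$ bits code points less than $2^{-c}$ apart. Hence $\|(I-R_c)f\|\le kr^c$, and (5) gives $\|(I-L_c)(I-R_c)f\|\le2kr^c$. By (1), the sum over the flips in (4) has norm at most $kS_l$.

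**Lower estimate.** On $[0,\infty)$, the function $\varphi(t)=\min(t,\frac12)^h$ is nondecreasing and concave, with $\varphi(0)=0$. It is therefore subadditive, and

$$|\varphi(s)-\varphi(t)|\le\varphi(|s-t|)\le|s-t|^h.$$

Let $f$ be the sampling of $F=-k\varphi$, and evaluate (4) at $x=0$. Each flip gives $(I-T_q)f(0)=kr^{q+1}$.

For a cut $c$, draw $y$ uniformly from $X$, and set $u=\sum_{q<c}y_q2^{-(q+1)}$ and $v=\sum_{q\ge c}y_q2^{-(q+1)}$. Then

$$(I-L_c)(I-R_c)f(0)=k\,\mathbf E\big[\varphi(u)+\varphi(v)-\varphi(u+v)\big].$$

The bracket is always nonnegative, by subadditivity. With probability $1/4$ we have $y_0=y_c=1$. In that case $\varphi(u)=\varphi(u+v)$ and $\varphi(v)\ge r^{c+1}\ge r^c/2$. So the cut gives at least $kr^c/8$.

Inserting these estimates in (4) proves the following.

**Proposition 1** *For $l\ge2$ and $0<h\le1$,*

$$p_mS_l+\frac18\,\frac{p_c}{l-1}\,S_{l-1}\;\le\;M\;\le\;p_mS_l+2\,\frac{p_c}{l-1}\,S_{l-1}.$$

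For these exponents, the role of each parameter can now be read off.

- **Dependence on $p_m$.** The mutation term of $B_0$ is $p_mS_l$. It is attained when $p_c=0$, so its coefficient cannot be lowered.
- **Dependence on $p_c$.** Crossover adds $p_cS_{l-1}/(l-1)$ to the worst case, up to a factor between $1/8$ and $2$.
- **Dependence on $l$.** As $l\to\infty$ with the other parameters fixed, both $M$ and $B_0$ tend to $p_m\,r/(1-r)$, whereas $B$ tends to $p_m\,r/(1-r)^2$.

## 6 Conclusion

The bound of Lutton and Lévy Véhel follows from identity (4) and the two averaging estimates (5) and (6). The weight $q-1+2^{-q}$, which comes out of character sums in [4], is the sum of $1-2^{-c}$ over the cuts to the left of bit $q$. The weight $q+1$ in the mutation term can be replaced by $1$.

Like the original theorem, these results concern Goldberg's static model (2). They make no assertion about the running time of a GA.

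## A Closed form of $B$

Differentiating $\sum_{q=0}^{l}r^q=(1-r^{l+1})/(1-r)$ gives

$$\sum_{q=0}^{l-1}(q+1)r^q=\frac{1+r^l(lr-l-1)}{(r-1)^2}.$$

Subtracting $2\sum_{q=0}^{l-1}r^q=2(1-r^l)/(1-r)$ gives

$$\sum_{q=0}^{l-1}(q-1)r^q=\frac{(1-2r)(r^l-1)-lr^l(1-r)}{(r-1)^2}.$$

Finally, $\sum_{q=0}^{l-1}2^{-q}r^q=\big((r/2)^l-1\big)/(r/2-1)$. With $r=2^{-h}$, formula (3) therefore reads

$$\begin{aligned}B={}&\frac{p_c}{l-1}\,2^{-h}\left[\frac{2^{-l(h+1)}-1}{2^{-(h+1)}-1}+\frac{(1-2^{1-h})(2^{-hl}-1)-l2^{-hl}(1-2^{-h})}{(2^{-h}-1)^2}\right]\\[4pt]&+p_m\frac{2^{-h}}{(2^{-h}-1)^2}\Big[1+2^{-hl}(l2^{-h}-l-1)\Big].\end{aligned}$$

This is the quantity $B(p_m,p_c,l,h)$ of [4, Theorem 2].
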